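\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\one}{\mathbf{1}}

\title{Distributionally Robust Learning over Graphs without Smoothness:\\ Dimension-Free Guarantees at Every Regularization Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributionally robust learning over a graph of $K$ devices whose sample losses are only Lipschitz. We give an algorithm that finds a $(\delta,\epsilon)$-Goldstein stationary point of the robust objective with $\mathcal O(\delta^{-1}\epsilon^{-3})$ network aggregations. It covers every penalty, including Kullback--Leibler regularization with any parameter $\mu>0$ and the unregularized problem $\mu=0$. Its sample complexity is polynomial and is bounded independently of both $\mu$ and the model dimension $d$. The method perturbs the model by a random combination of the devices' past gradients, which converts a small error in the loss values into a small gradient bias. The number of samples per device scales as $\min\{\mu^{-2},K,d\}$, and we prove that each of the three terms is necessary in some regime. Thus the cost grows like $\mu^{-2}$ as the regularization is weakened, and it stops growing near $\mu=\delta\epsilon/\sqrt{\min\{K,d\}}$. At $\mu=0$, every algorithm needs a number of samples per device of order at least $\min\{\sqrt K,d\}$, up to logarithms. For convex losses, $\log K$ suffices.
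\end{abstract}

\section{Introduction}
In decentralized learning, devices train a common model by exchanging messages with their neighbors. When their data differ, a model with a small average loss can serve some of them badly. Distributionally robust optimization (DRO) addresses this by minimizing the loss under the least favorable mixture of the local distributions \cite{mohri}.

Ben Issaid, Elgabli and Bennis \cite{drdsgd} brought this approach to graphs. They penalize the mixture by $\mu$ times its Kullback--Leibler (KL) divergence from uniform. In their algorithm, DR-DSGD, each device weights its mini-batch gradient by the exponential of its mini-batch loss. Their rate requires $\mu\ge1$, and their bound diverges as $\mu\to0$. They leave the unregularized problem open. Their analysis also needs smooth losses, although their experiments use ReLU activations.

Recent work reaches $\mu=0$ for convex losses \cite{bai}, and for smooth losses that can be evaluated exactly \cite{luo}. Neither covers sampled losses that are both non-smooth and non-convex. For the \emph{average} of such losses, dimension-free rates are known \cite{cutkosky,chen,wan}. They rely on unbiased gradients. A gradient of the \emph{largest} loss depends on which device is worst, and no fixed number of samples identifies that device when the losses are nearly tied.

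We show that the worst device need not be identified. It suffices that its gradient appears in the list of all $K$ local gradients. We also determine how much of the divergence at $\mu\to0$ is unavoidable for this class of losses.

\paragraph{Summary of Contributions.}
\begin{itemize}
\item We give a decentralized algorithm for Lipschitz losses whose complexity is \textbf{bounded independently of $d$ and $\mu$} (Theorem~\ref{thm:upper} and Corollary~\ref{cor:rate}). The guarantee concerns the robust objective itself. To our knowledge, no such bound was known even for the maximum of two expected losses on a single machine.
\item The algorithm uses $\mathcal O(\delta^{-1}\epsilon^{-3})$ aggregations, the \textbf{same order as the dimension-free bounds for the average loss}. For the KL family, including $\mu=0$, a message contains at most $d+1$ numbers.
\item The result extends to \textbf{every Lipschitz function of $K$ expected losses} (Corollary~\ref{cor:general}). This removes the dependence on the model dimension from non-smooth non-convex stochastic compositional optimization.
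\item We prove \textbf{lower bounds for all randomized first-order algorithms} (Theorem~\ref{thm:lower}). They match the dependence of the upper bound on $\mu$, $K$ and $d$ down to the value of $\mu$ at which that bound stops growing. When devices are sufficiently numerous, they match down to $\mu=0$. Section~\ref{sec:lim} states the remaining gaps.
\end{itemize}

\paragraph{Paper Organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:alg} presents the algorithm, which Section~\ref{sec:conv} analyzes. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Related Works}\label{sec:related}
\paragraph{Robust Decentralized Learning.}
Zecchin et al.\ \cite{zecchin} treat smooth losses with general strongly convex penalties. Bai et al.\ \cite{bai} solve the unregularized problem for convex losses, using $\mathcal O(\alpha^{-2}\log K)$ samples per device for suboptimality $\alpha$. Luo et al.\ \cite{luo} minimize the largest of $K$ smooth non-convex functions from exact evaluations. They measure stationarity by the gradients of the nearly worst devices. Remark~\ref{rem:example} shows that, without smoothness, this criterion can hold where the objective is linear with unit slope.

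\paragraph{Non-smooth Non-convex Optimization.}
Zhang et al.\ \cite{zhang} obtained dimension-free rates for Goldstein's notion of stationarity \cite{goldstein}; see also \cite{davis}. Cutkosky et al.\ \cite{cutkosky} reached $\mathcal O(\delta^{-1}\epsilon^{-3})$ stochastic gradients by a reduction to online learning. Decentralized versions for the average loss appear in \cite{chen,wan}. Our inner loop uses the reduction of \cite{cutkosky}, on segments that start at a fixed center as in \cite{zhang}. The link between ball smoothing and Goldstein stationarity is from \cite{lin}. Efficient black-box smoothing necessarily incurs a dependence on the dimension \cite{ks}.

\paragraph{Compositional Optimization and Biased Gradients.}
Finite-time first-order results for a function of expectations assume smoothness \cite{wang} or weak convexity \cite{hu}. For more general non-smooth compositions, Ruszczy\'nski \cite{rusz} proves asymptotic convergence. The closest result to ours is that of Liu et al.\ \cite{liu}. They find Goldstein stationary points of Lipschitz compositions using function values only, at a cost polynomial in $d$. We follow Levy et al.\ \cite{levy} in viewing a biased mini-batch DRO gradient as an unbiased gradient of a surrogate. Perturbations along earlier or surrogate gradients have been used to reduce variance in evolution strategies \cite{guided,asebo}. We use them to control bias, through an argument based on the Widrow--Hoff loss bound \cite{clw}.

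\section{Notations \& Problem Formulation}\label{sec:problem}
\subsection{Notations}
The Euclidean norm is $\|\cdot\|$. The closed ball of radius $r$ about the origin is $\mathbb B(r)$, and $\Pi_r$ is the projection onto it. We write $\Delta_K$ for the probability simplex on $[K]=\{1,\dots,K\}$ and $\one_S$ for the indicator vector of $S$. We set $t_+=\max\{t,0\}$, and $\clip_\rho(t)$ is the point of $[-\rho,\rho]$ nearest to $t$. Logarithms are natural.

\subsection{Problem Formulation}
There are $K\ge2$ devices on a connected undirected graph of diameter $D$. Device $i$ has a distribution $\mathcal D_i$ and the loss $f_i(\theta)=\E_{\xi\sim\mathcal D_i}\ell(\theta;\xi)$, where $\theta\in\R^d$. With $f=(f_1,\dots,f_K)$, the robust objective is
\begin{equation}\label{eq:F}
F(\theta)=\Phi(f(\theta)),\qquad \Phi(u)=\max_{\lambda\in\Delta_K}\{\langle\lambda,u\rangle-\varphi(\lambda)\}.
\end{equation}
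The penalty $\varphi$ is any proper lower semicontinuous function. We fix a measurable maximizer $\lambda(u)$.

The \emph{KL family} is $\varphi(\lambda)=\mu\sum_i\lambda_i\log(K\lambda_i)$ with $\mu\ge0$. For $\mu>0$ it gives $\lambda_i(u)\propto e^{u_i/\mu}$ and the objective of \cite{drdsgd},
\[
F(\theta)=\mu\log\Big(\frac1K\sum_{i=1}^K e^{f_i(\theta)/\mu}\Big).
\]
For $\mu=0$ it gives $F=\max_if_i$. The constraint $\lambda_i\le1/q$ gives the mean of the $q$ largest losses.

Let $\partial F$ be the Clarke subdifferential. Our measure of stationarity is
\[
\|\nabla F(\theta)\|_\delta=\min\{\|g\|:g\in\partial_\delta F(\theta)\},\qquad
\partial_\delta F(\theta)=\operatorname{conv}\bigcup_{\|\theta'-\theta\|\le\delta}\partial F(\theta').
\]
The goal is an output $\hat\theta$ with $\E\|\nabla F(\hat\theta)\|_\delta\le\epsilon$. If $\nabla F$ is $L_F$-Lipschitz, this implies $\E\|\nabla F(\hat\theta)\|\le\epsilon+L_F\delta$.

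In an \emph{oracle call}, one device evaluates $\ell(\cdot;\xi)$ and its gradient at one point, for a fresh or a previously drawn sample $\xi$. Where the gradient does not exist, the call returns the Clarke subgradient of least norm. In a \emph{communication round}, each device may send one message to each neighbor.

\section{Proposed Solution}\label{sec:alg}
Let $\hat f_i$ be the mean loss over $B$ fresh samples at device $i$. The natural update direction is
\begin{equation}\label{eq:h}
h=\sum_{i=1}^K\lambda_i(\hat f(\theta))\,g_i,\qquad g_i=\nabla\hat f_i(\theta).
\end{equation}
For the KL family, this is the DR-DSGD direction with its weights normalized.

\begin{remark}\label{rem:example}
Let $K=2$, $\mu=0$, $f_1(\theta)=\theta_1$ and $f_2(\theta)=\theta_1-2\clip_\rho(\theta_1)-2\rho$. Since $f_2\le f_1$, we have $F(\theta)=\theta_1$. In the slab $|\theta_1|<\rho$, the two losses differ by at most $4\rho$ and have opposite gradients. Add $\mathcal N(0,\sigma^2)$ noise to the sample losses, with $\sigma/\sqrt B\gg\rho$. Each device then looks worst about half of the time, so $\E h\approx0$ in the slab. An isotropic perturbation of radius $\delta$ moves $\theta_1$ by about $\delta/\sqrt d$, and rarely leaves the slab if $\rho\gg\delta/\sqrt d$. Ruling out every such $\rho$ requires $B$ of order $\sigma^2d/\delta^2$.
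\end{remark}

In this example, the direction that needs perturbing is visible in the local gradients. In general, perturbing the model changes those gradients and exposes new directions. Algorithm~\ref{alg} therefore perturbs along all gradients seen so far in the current epoch.

\begin{algorithm}[h]
\caption{\textsc{Robust Descent with Gradient-Span Perturbations}}\label{alg}
\begin{algorithmic}[1]
\STATE Given $N,T,B,r$, set $\eta=\delta/(2G\sqrt T)$, $\beta=r/(G\sqrt{KT})$ and $x_1=0$.
\FOR{epoch $k=1,\dots,N$}
\STATE Set $w_1=0$ and discard the stored gradients.
\FOR{$t=1,\dots,T$}
\STATE Each device $i$ draws fresh $\zeta_{j,i}\sim\mathcal N(0,1)$ for $j<t$. Aggregate $z_t=\beta\sum_i\sum_{j<t}\zeta_{j,i}\,g_{j,i}$.
\STATE Draw $\tau_t$ uniformly from $[0,1]$ and $b_t$ uniformly from $\mathbb B(\delta/4)$.
\STATE Set $y_t=x_k+\tau_tw_t+z_t$ and broadcast $\theta_t=y_t+b_t$.
\STATE Each device $i$ draws $B$ fresh samples, computes $\hat f_i(\theta_t)$, and stores $g_{t,i}=\nabla\hat f_i(\theta_t)$.
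\STATE Aggregate $h_t=\sum_i\lambda_i(\hat f(\theta_t))\,g_{t,i}$ and set $w_{t+1}=\Pi_{\delta/2}(w_t-\eta h_t)$.
\ENDFOR
\STATE Set $x_{k+1}=x_k+w_{\hat t}$, with $\hat t$ uniform in $[T]$.
\ENDFOR
\STATE Broadcast $\hat\theta=x_{\hat k}$, with $\hat k$ uniform in $[N]$.
\end{algorithmic}
\end{algorithm}

Here $G$ is the Lipschitz constant of the losses. Aggregation and broadcast use a breadth-first spanning tree rooted at any device, as in \cite{scaman}, so a step takes at most $3D$ rounds. Stored gradients are never collected: each device contributes a single vector to $z_t$.

For the KL family with $\mu>0$, a subtree reports the logarithm of its total weight and its weighted mean gradient. For $\mu=0$, it reports its largest loss and the corresponding gradient. These summaries merge exactly. For a general penalty, the root also collects the $K$ scalar losses and returns the weights.

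\section{Convergence Analysis}\label{sec:conv}
\noindent\textbf{Assumption 1. (Lipschitz Losses)} The loss $\ell$ is jointly measurable, and $\ell(\cdot;\xi)$ is $G$-Lipschitz for every $\xi$.

\noindent\textbf{Assumption 2. (Noise)} For all $i$, $\theta$ and $t\in\R$, we have $\E_{\xi\sim\mathcal D_i}\,e^{t(\ell(\theta;\xi)-f_i(\theta))}\le e^{t^2\sigma^2/2}$.

\noindent\textbf{Assumption 3. (Initial Gap)} $F(0)-\inf F\le\Gamma$.

\medskip
Bounded losses satisfy Assumption~2. We use it only through the standard maximal inequality
\begin{equation}\label{eq:nu}
\E\|\hat f(\theta)-f(\theta)\|_\infty\le\nu:=\sigma\sqrt{2\log(2K)/B}.
\end{equation}
If the losses only have variance at most $\sigma^2$, the analysis holds with $\nu=\sigma\sqrt{K/B}$. Below, every term containing $\mu$ applies to the KL family with $\mu>0$ and is read as $+\infty$ otherwise.

With $b$ uniform in $\mathbb B(\delta/4)$, define
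\[
F^\circ(y)=\E F(y+b),\qquad \bar F(y)=\E\,\Phi(\hat f(y+b)),\qquad e=F^\circ-\bar F.
\]
The algorithm descends on the surrogate $\bar F$. The first lemma describes the error $e$.

\begin{lemma}\label{lem:surrogate}
The functions $F^\circ$ and $\bar F$ are $G$-Lipschitz and continuously differentiable. Let $h$ and $g_i$ be as in \eqref{eq:h}, evaluated at $y+b$. Then
\begin{itemize}
\item[(a)] $\E h=\nabla\bar F(y)$, $\|h\|\le G$ and $|e(y)|\le\nu$;
\item[(b)] $|\langle\nabla e(y),p\rangle|\le2\,\E\max_i|\langle g_i,p\rangle|$ for every $p\in\R^d$;
\item[(c)] $\|\nabla e(y)\|\le\min\{4\nu\sqrt d/\delta,\ G\nu/\mu\}$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:surrogate}.\end{proof}

Part (c) is what standard arguments give, and it degenerates when $d$ is large and $\mu$ is small. The next lemma is the main step. It uses (a) and (b) to obtain a bound that involves neither $d$ nor $\mu$.

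\begin{lemma}\label{lem:bias}
Condition on the start of an epoch and fix $u$ with $\|u\|\le1$. Then
\[
\frac1T\sum_{t=1}^T\E\langle\nabla e(y_t),u\rangle\le
\mathcal B:=\min\Big\{\frac{2G}{\sqrt T}+\frac{\nu\sqrt{KT}}{r},\ \frac{4\nu\sqrt d}{\delta},\ \frac{G\nu}{\mu}\Big\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bias}. The proof splits $u$ into a combination of stored gradients and a residual. Integration by parts controls the first part. The residual can contribute bias only by correlating with a new local gradient, and storing that gradient shortens the residual.
\end{proof}

\begin{lemma}\label{lem:epoch}
Conditionally on $x_k$,
\[
\|\nabla F(x_k)\|_\delta\le\frac2\delta\big(\bar F(x_k)-\E\bar F(x_{k+1})\big)+\frac{G}{\sqrt T}+\frac{12Gr}{\delta}+\mathcal B.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:epoch}.\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions 1--3, for every penalty $\varphi$, Algorithm~\ref{alg} satisfies
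\[
\E\|\nabla F(\hat\theta)\|_\delta\le\frac{2(\Gamma+G\delta/4+2\nu)}{\delta N}+\frac{G}{\sqrt T}+\frac{12Gr}{\delta}+\mathcal B.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The first two terms are optimization errors, which also arise for the average loss. The third is the cost of perturbing the model. The last is the bias, and a larger batch controls it without extra communication.

\begin{corollary}\label{cor:rate}
Let $\epsilon\le G$ and $\bar\mu=\min\{\mu,G\delta\}$. Algorithm~\ref{alg} achieves $\E\|\nabla F(\hat\theta)\|_\delta\le\epsilon$ with
\[
NT=\mathcal O\Big(\frac{(\Gamma+G\delta)G^2}{\delta\epsilon^3}\Big),\qquad
B=\mathcal O\Big(1+\frac{\sigma^2\log K}{\epsilon^2}\min\Big\{\frac{KG^4}{\delta^2\epsilon^4},\ \frac{d}{\delta^2},\ \frac{G^2}{\bar\mu^2}\Big\}\Big).
\]
It uses $\mathcal O(DNT)$ communication rounds and $NTB$ oracle calls per device.
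\end{corollary}

The argument does not need $\Phi$ to be convex. It therefore also covers quantiles and the standard deviation of the local losses.

\begin{corollary}\label{cor:general}
Let $\Phi:\R^K\to\R$ be any function that is $1$-Lipschitz for $\|\cdot\|_\infty$, and let $\sigma>0$. In Algorithm~\ref{alg}, add independent noise uniform on $[-\nu,\nu]$ to each $\hat f_i(\theta_t)$, and use $\lambda=\nabla\Phi$. Then Theorem~\ref{thm:upper} holds with $2\nu$ in place of $\nu$, and Corollary~\ref{cor:rate} holds as stated.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}
\subsection{The Cost of Weak Regularization}
The following bounds allow unlimited communication and computation between oracle calls. In the hard instances, gradients are exact and only the loss values are noisy.

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Set
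\[
s=\frac{\sigma}{\delta\epsilon},\qquad L=\log(2Ks),\qquad \mu_*=\frac{CL^3\,\delta\epsilon}{\sqrt{\min\{K,d\}}}.
\]
Suppose that $s\ge1$, $\min\{K,d\}\ge CL^5$, $G\ge CL\epsilon$ and $\Gamma\ge CL^2\delta\epsilon$. Consider a randomized algorithm that makes at most $n$ oracle calls per device and achieves $\E\|\nabla F(\hat\theta)\|_\delta\le\epsilon$ whenever Assumptions 1--3 hold.
\begin{itemize}
\item[(a)] For the KL objective with $\mu\ge\mu_*$, we have $n\ge cL^{-3}\sigma^2/\mu^2$.
\item[(b)] For the KL objective with $0\le\mu\le\mu_*$, we have $n\ge cL^{-9}\min\{s^2d,\ s\sqrt K\}$.
\item[(c)] For the mean of the $4\lceil5L\rceil$ largest losses, we have $n\ge cL^{-7}s^2\min\{K,d\}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. A few hidden devices have slightly larger losses than the rest, and the sum of their gradient directions gives a descent direction. Finding them requires either resolving the small differences in loss or guessing correctly.
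\end{proof}

Comparing (a) and (b) with Corollary~\ref{cor:rate} gives the following.

\begin{corollary}\label{cor:tight}
Assume the conditions of Theorem~\ref{thm:lower} and $0\le\mu\le\delta\epsilon$. If $\mu\ge\mu_*$ or $K\ge s^2d^2$, the optimal number of oracle calls per device for the KL objective is
\[
\sigma^2\min\Big\{\frac1{\mu^2},\ \frac{K}{\delta^2\epsilon^2},\ \frac{d}{\delta^2\epsilon^2}\Big\},
\]
up to a factor polynomial in $L$, $G/\epsilon$ and $\Gamma/(\delta\epsilon)$.
\end{corollary}

The conditions allow $G/\epsilon$ and $\Gamma/(\delta\epsilon)$ to be polylogarithmic, and then the bounds agree up to logarithms. Taking $\mu=\mu_*$ shows that the factor $\min\{K,d\}$ cannot be improved in a guarantee that is uniform in $\mu$. Part (c) shows the same for an objective with no regularization.

\subsection{Limitations}\label{sec:lim}
\begin{itemize}
\item \textbf{Very small $\mu$ in high dimension.} For $\mu$ well below $\mu_*$ and $d\ge K$, we place the dependence on $K$ between $\sqrt K$ and $K$. We do not determine the exponent.
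\item \textbf{Dependence on the accuracy.} For constant $G,\sigma,\Gamma$ and $\delta\le1$, our dimension-free bound is $\mathcal O(K\log K\cdot\delta^{-3}\epsilon^{-9})$ samples per device. We do not claim that these powers of $\delta$ and $\epsilon$ are optimal.
\item \textbf{Implementation.} We assume a fixed graph and exact arithmetic. Each device stores $T=\mathcal O(G^2/\epsilon^2)$ gradients. We report no experiments.
\end{itemize}

\section{Conclusion}\label{sec:conc}
For Lipschitz losses, distributionally robust learning over a graph admits a guarantee that is independent of the model dimension and of the regularization. Its communication cost has the order known for the average loss. The growth of the sample cost as $\mu$ decreases is unavoidable, but it is quadratic in $1/\mu$ and stops at a level set by $\min\{K,d\}$.

\appendix
\section{Appendix}
\subsection{Basic identities and inequalities}
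\textbf{(F1)} The function $\Phi$ in \eqref{eq:F} is $1$-Lipschitz for $\|\cdot\|_\infty$, and $\Phi(u+t\one)=\Phi(u)+t$. If a map $\psi$ and the composition $\Phi\circ\psi$ are both differentiable at $\theta$, then
\[
\nabla(\Phi\circ\psi)(\theta)=\sum_i\lambda_i(\psi(\theta))\nabla\psi_i(\theta).
\]
To see this, freeze $\lambda=\lambda(\psi(\theta))$. The function $\Phi\circ\psi-\langle\lambda,\psi\rangle$ is at least $-\varphi(\lambda)$, with equality at $\theta$, so its gradient vanishes there. For Lipschitz $\psi$, the identity holds almost everywhere by Rademacher's theorem.

\smallskip\noindent\textbf{(F2)} If $H$ is Lipschitz, then $y\mapsto\E H(y+b)$ is continuously differentiable. Its gradient is
\[
\E\nabla H(y+b)=\frac{4d}{\delta}\,\E\big[H(y+\delta U/4)\,U\big],
\]
where $U$ is uniform on the unit sphere. Moreover, $\E|\langle U,p\rangle|\le\|p\|/\sqrt d$.

\smallskip\noindent\textbf{(F3)} If $\zeta$ is a standard Gaussian vector and $H$ is continuously differentiable with bounded gradient, then $\E\,\partial_jH(\zeta)=\E[\zeta_jH(\zeta)]$.

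\smallskip\noindent\textbf{(F4)} For the KL family, $\|\lambda(u)-\lambda(u')\|_1\le\|u-u'\|_\infty/\mu$. This holds because $\varphi$ is $\mu$-strongly convex for $\|\cdot\|_1$.

\smallskip\noindent\textbf{(F5)} Projected online gradient descent started at $w_1=0$ satisfies, for every feasible $w$ \cite{zinkevich},
\[
\sum_{t=1}^T\langle h_t,w_t-w\rangle\le\frac{\|w\|^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|h_t\|^2.
\]

\noindent\textbf{(F6)} The Clarke subdifferential is the convex hull of limits of gradients, and any null set of points may be omitted \cite[Theorem 2.5.1]{clarke}. Hence, if $\langle\nabla F,p\rangle\ge a$ almost everywhere within distance $2\delta$ of $\theta$, then $\|\nabla F(\theta)\|_\delta\ge a/\|p\|$.

\subsection{Proof of Lemma~\ref{lem:surrogate}}\label{app:surrogate}
By (F1), $F$ and every realization of $\Phi\circ\hat f$ are $G$-Lipschitz. The regularity claims follow from (F2).

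The point $y+b$ has a density and is independent of the samples. By the theorems of Rademacher and Fubini, all the functions involved are almost surely differentiable there. Dominated convergence gives $\E[g_i\mid b]=\nabla f_i(y+b)$. By (F1), $h$ is the gradient of $\Phi\circ\hat f$ at $y+b$. Therefore $\|h\|\le G$ and $\E h=\nabla\bar F(y)$.

Let $e_0(\theta)=F(\theta)-\E\Phi(\hat f(\theta))$. By \eqref{eq:nu} we have $|e_0|\le\nu$, and $e(y)=\E e_0(y+b)$. This proves (a).

The true weights $\lambda(f(y+b))$ do not depend on the samples. Applying (F1) and (F2) to $F$, we obtain
\begin{equation}\label{eq:grade}
\nabla e(y)=\E\sum_i\big[\lambda_i(f(y+b))-\lambda_i(\hat f(y+b))\big]g_i.
\end{equation}
The vector in brackets has $\ell_1$-norm at most $2$, which proves (b). The first bound in (c) is (F2) applied to $e_0$. The second follows from \eqref{eq:grade}, (F4) and \eqref{eq:nu}. \qed

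\subsection{Proof of Lemma~\ref{lem:bias}}\label{app:bias}
The last two bounds follow from Lemma~\ref{lem:surrogate}(c). For the first, we define a sequence that is used only in the analysis. Let $p_1=u$. Given $p_t$, let $i_t$ be the first index maximizing $|\langle g_{t,i},p_t\rangle|$, and set
\[
a_t=\frac{\langle g_{t,i_t},p_t\rangle}{G^2},\qquad p_{t+1}=p_t-a_tg_{t,i_t}.
\]
Since $\|g_{t,i}\|\le G$, we have $\|p_{t+1}\|^2\le\|p_t\|^2-G^2a_t^2$. Thus, on every sample path,
\begin{equation}\label{eq:split}
\sum_{t=1}^Ta_t^2\le\frac1{G^2},\qquad u=p_t+\sum_{j<t}a_jg_{j,i_j}.
\end{equation}

\emph{The residual.} The vector $p_t$ is determined before step $t$. Given $y_t$ and the past, $b_t$ and the samples are fresh. Lemma~\ref{lem:surrogate}(b) therefore gives $\E\langle\nabla e(y_t),p_t\rangle\le2G^2\E|a_t|$. By \eqref{eq:split} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:res}
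\frac1T\sum_{t=1}^T\E\langle\nabla e(y_t),p_t\rangle\le\frac{2G}{\sqrt T}.
\end{equation}

\emph{The stored gradients.} Condition on the steps before $t$ and on $\tau_t$. The quantities $a_j$, $i_j$ and $g_{j,i}$ for $j<t$ are then fixed. The variables $\zeta_{j,i}$ drawn at step $t$ are independent standard Gaussians, and the derivative of $e(y_t)$ in $\zeta_{j,i}$ is $\beta\langle\nabla e(y_t),g_{j,i}\rangle$. By (F3), the bound $|e|\le\nu$ and \eqref{eq:split},
\begin{equation}\label{eq:stein}
\E\Big\langle\nabla e(y_t),\sum_{j<t}a_jg_{j,i_j}\Big\rangle
=\frac1\beta\,\E\Big[e(y_t)\sum_{j<t}a_j\zeta_{j,i_j}\Big]
\le\frac\nu\beta\Big(\sum_{j<t}a_j^2\Big)^{1/2}\le\frac{\nu\sqrt{KT}}{r}.
\end{equation}
Remove the conditioning in \eqref{eq:stein}, average over $t$, and add \eqref{eq:res}. \qed

\subsection{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}
Write $x=x_k$ and $\gamma=\|\nabla F(x)\|_\delta\le G$. Let $u$ be the unit vector along the least-norm element of $\partial_\delta F(x)$, or $u=0$ if $\gamma=0$. Then $\langle g,u\rangle\ge\gamma$ for all $g\in\partial_\delta F(x)$. The vector $u$ is determined at the start of the epoch, so Lemma~\ref{lem:bias} applies to it.

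We have $\E\|z_t\|^2\le\beta^2KTG^2=r^2$. Hence $\E\|z_t\|\le r$ and $\Pr(\|z_t\|>\delta/4)\le4r/\delta$.

If $\|z_t\|\le\delta/4$, then $y_t+\mathbb B(\delta/4)\subseteq x+\mathbb B(\delta)$, and (F2) gives $\langle\nabla F^\circ(y_t),u\rangle\ge\gamma$. Otherwise this inner product is at least $-G\ge\gamma-2G$. Since $\nabla\bar F=\nabla F^\circ-\nabla e$, Lemmas~\ref{lem:surrogate} and~\ref{lem:bias} yield
\begin{equation}\label{eq:corr}
\frac1T\sum_t\E\langle h_t,u\rangle\ge\gamma-\frac{8Gr}{\delta}-\mathcal B.
\end{equation}

Next, integrating over $\tau_t$ gives
\[
\E\langle h_t,w_t\rangle=\E\big[\bar F(x+w_t+z_t)-\bar F(x+z_t)\big]\ge\E\bar F(x+w_t)-\bar F(x)-2Gr.
\]
Average this over $t$ and apply (F5) with $w=-\delta u/2$. The regret is at most $\delta G\sqrt T/2$, so
\[
\E\bar F(x_{k+1})-\bar F(x)-2Gr\le\frac{\delta G}{2\sqrt T}-\frac{\delta}{2T}\sum_t\E\langle h_t,u\rangle.
\]
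Substituting \eqref{eq:corr} and multiplying by $2/\delta$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper} and its corollaries}\label{app:upper}
Lemma~\ref{lem:surrogate} gives $\bar F(0)\le F(0)+G\delta/4+\nu$ and $\inf\bar F\ge\inf F-\nu$. Averaging Lemma~\ref{lem:epoch} over $k$ and telescoping proves Theorem~\ref{thm:upper}.

For Corollary~\ref{cor:rate}, take
\[
T=\Big\lceil\frac{144G^2}{\epsilon^2}\Big\rceil,\qquad r=\frac{\delta\epsilon}{48G},\qquad N=\Big\lceil\frac{8(\Gamma+3G\delta)}{\delta\epsilon}\Big\rceil,
\]
and let $B$ be the least positive integer for which
\[
\nu\cdot\min\Big\{\frac{\sqrt{KT}}{r},\ \frac{4\sqrt d}{\delta},\ \frac{G}{\bar\mu}\Big\}\le\frac\epsilon4.
\]
Then $\nu\le G\delta$, so the first term of Theorem~\ref{thm:upper} is at most $\epsilon/4$. Also $3G/\sqrt T\le\epsilon/4$, $12Gr/\delta=\epsilon/4$ and $\mathcal B\le2G/\sqrt T+\epsilon/4$. The total is at most $\epsilon$, and \eqref{eq:nu} gives the stated bound on $B$.

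For Corollary~\ref{cor:general}, regard the added noise as part of $\hat f$. It is constant in $\theta$, and \eqref{eq:nu} holds with $2\nu$. The function $\Phi$ is almost surely differentiable at $\hat f(y+b)$, with $\|\nabla\Phi\|_1\le1$. Thus $h$ is again the gradient of $\Phi\circ\hat f$, and $|\langle h,p\rangle|\le\max_i|\langle g_i,p\rangle|$. At almost every point, the Lipschitz property of $\Phi$ and Jensen's inequality give
\[
|\langle\nabla F,p\rangle|\le\max_i|\langle\nabla f_i,p\rangle|\le\E\max_i|\langle g_i,p\rangle|.
\]
Hence Lemma~\ref{lem:surrogate} holds with $2\nu$ and without the term in $\mu$. The later proofs use no other property of $\Phi$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We choose $C$ large and then $c$ small. Suppose that $n$ is below the claimed bound. In all three cases this implies $n\le s^2K$. Put
\[
m=\lceil5L\rceil,\qquad q=4m\le24L,\qquad \omega=10^{-4}.
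\]
Rescaling $\theta$ preserves $\delta\epsilon$, $G/\epsilon$, $\sigma$, $\mu$ and $\Gamma$. We may therefore assume that $\epsilon=1/(200q)$. Set $R=2q\delta/\omega=400q^2\delta\epsilon/\omega$.

\paragraph{Step 1: Directions.}
There are unit vectors $v_1,\dots,v_K\in\R^d$ such that
\begin{equation}\label{eq:frame}
|\langle v_i,v_j\rangle|\le\chi:=3\sqrt{\log K/d}\quad(i\ne j),\qquad
\Big\|\sum_{j\in A}\pm v_j\Big\|\le8\sqrt{|A|}
\end{equation}
for all sets with $|A|\le d/\log K$ and all choices of signs.

To see this, draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the first property fails with probability at most $K^{-5/2}$. A fixed signed sum has inner product above $4\sqrt{|A|}$ with a fixed unit vector with probability at most $e^{-8d}$. There are at most $(2K+1)^{d/\log K}\le e^{3d}$ signed sets, and the sphere has a $1/2$-net of size at most $5^d$. A union bound shows that both properties hold with positive probability.

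Define $y(\theta)\in\R^K$ by $y_j(\theta)=\langle v_j,\Pi_R\theta\rangle$. We will use a clipping level $\rho\ge\mu_*$. Put $M=256R^2/\rho^2$. For large $C$, the conditions of the theorem give
\begin{equation}\label{eq:small}
M\le\frac K{30},\qquad M+1\le\frac{d}{\log K},\qquad q\chi\le\omega,\qquad q\sqrt{1/K+\chi}\le\frac{\omega}{40}.
\end{equation}
Call $j$ \emph{large at $\theta$} if $|y_j(\theta)|\ge\rho/2$. At most $M$ indices are large at any point. Otherwise, a set $A$ of $\lfloor M\rfloor+1$ large indices would satisfy $|A|\rho/2\le8R\sqrt{|A|}$ by \eqref{eq:frame}, which means $|A|\le M$.

\paragraph{Step 2: The instances.}
Let $S$ be a uniformly random subset of $[K]$ of size $q$. Let $J$ be uniform in $[K]$ and independent of $S$. The sample loss at device $j$ is $f_j(\theta)+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ and
\[
f_j(\theta)=\psi_j(y(\theta))+(\|\theta\|-R)_+,\qquad
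\psi_j(y)=\clip_\rho(y_j)+\kappa\,\one_S(j)+H_j(y).
\]
The projection and the radial term handle unbounded queries, following the approach of \cite{carmon}.

For (a) and (c), let $y^{\uparrow}$ and $y^{\downarrow}$ be the $m$-th largest and the $m$-th smallest of $(y_i)_{i\in S}$. Set
\[
H_j(y)=(y^{\uparrow}-\rho)_+-(-y^{\downarrow}-\rho)_+.
\]
In (a), take $\rho=\mu$ and $\kappa=\mu\log K$. In (c), take $\rho=\mu_*$ and $\kappa=3\rho$.

For (b), let $y_S=\max_{i\in S}y_i$. Set
\[
H_j(y)=-(-y_S-\rho/2)_++10\cdot\one_{\{J\}}(j)\,(y_S-\rho/2)_+,
\]
with $\rho^2=\max\{4L^2\mu_*^2,\ \sigma\delta\epsilon/\sqrt K\}$ and $\kappa=2\rho$.

Every $\psi_j$, and hence $\Psi=\Phi\circ\psi$, is $12$-Lipschitz for $\|\cdot\|_\infty$. By (F1),
\[
F(\theta)=\Psi(y(\theta))+(\|\theta\|-R)_+.
\]
The losses are $13$-Lipschitz, and $13=2600q\epsilon\le G$. Also $F(0)-\inf F\le12R\le\Gamma$. Thus Assumptions 1--3 hold.

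\paragraph{Step 3: A hidden slope.}
We claim that
\begin{equation}\label{eq:slope}
\Psi(y+t\one_S)\ge\Psi(y)+t/20\qquad\text{for all }y\in\R^K,\ t\ge0.
\end{equation}
Along this line, every $\psi_j$ is piecewise linear with nonnegative integer slopes. By (F1), it suffices to show that the devices with positive slope have total weight at least $1/20$ under $\lambda(\psi)$. We may ignore the finitely many points at which a coordinate in $S$ equals $\pm\rho$ or $\pm\rho/2$.

Consider (a) and (c). If $y^{\uparrow}>\rho$ or $y^{\downarrow}<-\rho$, all slopes are positive. Otherwise, at least $q/2$ indices $j\in S$ have $|y_j|<\rho$, and these have positive slope. The term $H_j$ is common to all devices and does not affect the weights.
\begin{itemize}
\item In (a), each of these indices has unnormalized weight at least $K/e$, and the sum over all devices is at most $eK(q+1)$. Their share is at least $q/(2e^2(q+1))\ge1/20$.
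\item In (c), the weights are uniform on $S$, so their share is at least $1/2$.
\end{itemize}

Consider (b). If $y_S<-\rho/2$, all slopes are positive. Two cases remain.
\begin{itemize}
\item If $-\rho/2<y_S<\rho$, an index attaining $y_S$ has positive slope and value at least $3\rho/2$. Every device with zero slope has value at most $\rho$.
\item If $y_S>\rho$, device $J$ has positive slope and value at least $4\rho$. Every other device has value at most $3\rho$.
\end{itemize}
In both cases, a device with positive slope leads all devices with zero slope by at least $\rho/2\ge\mu\log K$. The latter therefore have total weight at most $1/2$, and weight zero if $\mu=0$. This proves \eqref{eq:slope}.

\paragraph{Step 4: Stationary points correlate with $S$.}
Let $\bar v=\sum_{j\in S}v_j$, so that $\|\bar v\|\le q$. Call $\theta$ \emph{aligned} if $\|\theta\|\le2R$ and $|\langle\theta,\bar v\rangle|>\omega R$. We claim that
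\begin{equation}\label{eq:nonstat}
\|\nabla F(\theta)\|_\delta\ge2\epsilon\qquad\text{whenever $\theta$ is not aligned.}
\end{equation}
Let $\theta'$ be a point of differentiability of $F$ within distance $2\delta$ of $\theta$, with $\|\theta'\|\notin\{0,R\}$. Put $p=\theta'/\|\theta'\|$.

Suppose first that $\|\theta\|>2R$. Then $\|\theta'\|>R$, so $\langle\nabla F(\theta'),p\rangle=1$. Moreover, $\|p-\theta/\|\theta\|\|\le2\delta/R\le\omega$ and $\|\nabla F(\theta')\|\le13$. Hence $\langle\nabla F(\theta'),\theta/\|\theta\|\rangle\ge1/2$, and (F6) gives \eqref{eq:nonstat}.

Now suppose that $\|\theta\|\le2R$ and $|\langle\theta,\bar v\rangle|\le\omega R$. Then $\|\theta'\|\le3R$ and $|\langle\theta',\bar v\rangle|\le2\omega R$. If $\|\theta'\|<R$, the derivative of $\Pi_R$ at $\theta'$ along $\bar v$ is $\bar v$. If $\|\theta'\|>R$, it is
\[
\frac{R}{\|\theta'\|}\big(\bar v-\langle p,\bar v\rangle p\big),\qquad\text{where }|\langle p,\bar v\rangle|\le2\omega.
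\]
Also $|\langle v_j,\bar v\rangle-\one_S(j)|\le q\chi\le\omega$ for every $j$. In both cases, the derivative of $y$ along $\bar v$ is within $3\omega$ of $t\one_S$ in $\|\cdot\|_\infty$, for some $t\in[1/3,1]$. The derivative of the radial term is at least $-2\omega$. By \eqref{eq:slope} and the Lipschitz bound on $\Psi$,
\[
\langle\nabla F(\theta'),\bar v\rangle\ge\frac1{60}-36\omega-2\omega\ge\frac1{100}.
\]
By (F6), $\|\nabla F(\theta)\|_\delta\ge1/(100q)=2\epsilon$.

\paragraph{Step 5: The output is rarely aligned.}
Call an oracle call \emph{revealing} if at least $m$ members of $S$ are large at its query point. In (b), a call is also revealing if it is made by device $J$ and some member of $S$ is large. At a call to device $j$ that is not revealing, $H_j\circ y$ vanishes in a neighborhood of the query point. Let $\mathcal E$ be the event that no call is revealing and the output is not aligned.

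First run the algorithm with both the offsets $\kappa\one_S$ and the terms $H_j$ removed. This run is independent of $(S,J)$. We bound the three ways in which $\mathcal E$ can fail.
\begin{itemize}
\item A fixed point has at least $m$ large members of $S$ with probability at most $\binom qm(M/K)^m\le(4e/30)^m\le e^{-m}$. Over all calls, the probability is at most $Kne^{-m}\le e^{-3L}\le1/20$.
\item In (b), a revealing call of the second kind occurs with probability at most $nqM/K$. The choice of $\rho$ gives $K/(20qM)\ge cL^{-5}s\sqrt K\ge n$, so this is at most $1/20$.
\item Every signed sum of all the $v_j$ has squared norm at most $K+K^2\chi$. Hence $\E_S|\langle\theta,\bar v\rangle|\le q\|\theta\|\sqrt{1/K+\chi}$ for every fixed $\theta$. By \eqref{eq:small} and Markov's inequality, the output is aligned with probability at most $1/20$.
\end{itemize}
Thus $\Pr(\mathcal E)\ge17/20$ in this run.

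Next restore the offsets. For fixed $S$, this is equivalent to shifting at most $qn$ independent $\mathcal N(0,\sigma^2)$ samples by $\kappa$. By Pinsker's inequality, the law of the run changes by at most $\kappa\sqrt{qn}/(2\sigma)$ in total variation. In each of the three cases, the claimed lower bound is at most $\sigma^2/(100q\kappa^2)$ when $c$ is small. For (b), this uses $s^2K\ge s\sqrt K$. The change is therefore at most $1/20$, and now $\Pr(\mathcal E)\ge4/5$.

Finally restore the terms $H_j$, keeping the same samples and internal randomness. On $\mathcal E$, no oracle answer changes, so the output is the same. By \eqref{eq:nonstat},
\[
\E\|\nabla F(\hat\theta)\|_\delta\ge\tfrac45\cdot2\epsilon>\epsilon,
\]
where the expectation includes $(S,J)$. Some fixed choice of $(S,J)$ therefore violates the algorithm's guarantee. \qed

\end{document}
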